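# Eight Observations Suffice in High Dimensional CP Factor Models with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a CP factor model, each observed matrix or tensor is a random combination of $r$ fixed rank-one tensors plus noise. Existing statistical guarantees rest on sample moments and need a sample size that grows with $r$. We show that eight observations suffice, however large $r$ is. For matrix data with well-conditioned loadings of any rank up to the dimension, a polynomial-time estimator recovers the loading vectors with average squared error $O(\epsilon^2)$, where $\epsilon$ is the ratio of the spectral norm of the noise to the smallest factor weight. The constant is free of the dimension and the rank. Neither an eigengap nor near-orthogonality is needed, and the noise may consist of arbitrary fixed matrices. The rate is optimal for bounded samples and cannot be attained with three observations. A variant that solves three generalized eigenvalue problems needs five observations and loses a logarithmic factor. Both estimators combine the real data into a matrix pencil over a larger number system, the quaternions or the complex numbers. The results extend to higher order and overcomplete models by unfolding.

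## 1 Introduction

Images, multi-tissue expression profiles and panels of economic indicators are recorded as matrices or higher order arrays. The CP decomposition summarizes such data by rank-one patterns which, unlike ordinary factor loadings, are not subject to an arbitrary rotation (Kolda and Bader, 2009). The corresponding factor model is
$$
\mathcal X_i=\sum_{j=1}^r w_jf_{ij}\,a_{j1}\otimes\cdots\otimes a_{jK}+\mathcal E_i,\qquad 1\le i\le n, \tag{1}
$$
with weights $w_j>0$, random factors $f_{ij}$, unit loading vectors $a_{jk}\in\mathbb R^{d_k}$ and noise $\mathcal E_i$.

Han and Zhang (2023) studied (1) with i.i.d. Gaussian factors and noise. They initialize by composite PCA (CPCA) of the sample covariance tensor and refine by iterative concurrent orthogonalization (ICO). Their bound for the initialization is informative for all components only if the weights are separated and $n\gtrsim r^3$. Some such restriction is natural for a covariance method, since the sample covariance has rank at most $n$.

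In this paper we ask how many observations the problem itself requires. Without noise, two matrix observations determine the loadings through a generalized eigenvalue problem. With noise, a bounded sample appears insufficient. The directions of the vectors $f_j=(f_{1j},\dots,f_{nj})^\top$ crowd together, with typical spacing $r^{-1/(n-1)}$. Noise equal to a fixed fraction of the weights then far exceeds the gaps on which perturbation bounds depend. We show that the loadings can nevertheless be estimated as accurately, on average, as in a model with one factor.

### 1.1 Our contributions

Let $K=2$ and suppose that $\|\mathcal E_i\|_{\rm S}\le\epsilon\min_jw_j$. From $n=8$ observations, our estimator has average squared error at most $C\epsilon^2$ for every $r\le d_1\wedge d_2$ (Theorem 1). The weights may be tied or of very different sizes. The loading matrices need only be well conditioned. The noise may be biased, heavy tailed and dependent across entries and observations, because the proof uses only the randomness of the factors.

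With $n=5$, three complex generalized eigendecompositions give error $C\epsilon^2\log(2r/\epsilon)$ (Theorem 2). Theorem 3 shows that the rate $\epsilon^2$ is optimal, that it fails for $n=3$, and that no dimension-free guarantee exists for $n=2$.

The analysis rests on a perturbation result for matrix pencils. If the diagonal of a pencil consists of random quaternions, most of its eigenvectors survive any fixed perturbation of small spectral norm, even one that is much larger than the eigenvalue spacing.

### 1.2 Related work

CP factor models have also been studied by Chang et al. (2023), Han et al. (2024), Chen et al. (2026) and Chang et al. (2026). These papers treat time series, and several of them weaken the orthogonality or eigengap conditions. They estimate covariances or autocovariances, and their theory lets $n$ diverge.

The pencil method, or Jennrich's algorithm, goes back to Harshman (1970) and Leurgans et al. (1993). Goyal et al. (2014) and Bhaskara et al. (2014) proved that it tolerates noise that is inverse polynomial in the dimension and rank. He and Kressner (2024) gave dimension-dependent bounds for a related joint diagonalization method, and Beltrán et al. (2019) showed that reduction to a real pencil is numerically unstable. Ma et al. (2016) obtained constant noise tolerance for symmetric tensors with orthogonal, random or well separated components. In their setting every mode grows with $r$. First-order error formulas and Cramér–Rao bounds appear in Afsari (2008) and Tichavský et al. (2013).

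Several of our tools come from other fields. Proposition 1 adapts the decoupling method of Aizenman and Molchanov (1993) for Anderson localization. They use moments of order below one, whereas quaternion entries allow second moments and hence a spectral norm condition. Proposition 2 uses a form of spectral averaging (Wegner, 1981). De Tomasi and Khaymovich (2023) argued on physical grounds that a complex random diagonal promotes localization; for perturbations with independent entries, see Cipolloni et al. (2026). Proposition 3 is a consequence of a theorem of Caspers et al. (2018), which builds on Parcet (2009). One of our lower bounds follows the idea of Mermin and Wagner (1966).

### 1.3 Notation and preliminaries

We write $[n]=\{1,\dots,n\}$, $e_j$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm S}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm N}$ for the spectral, Frobenius and nuclear norms. The loss is
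$$
\mathrm{Loss}=\min_\pi\frac1r\sum_{j=1}^r\sum_{k=1}^K\sin^2\theta(\widehat a_{\pi(j)k},a_{jk}),
$$
where $\pi$ ranges over the permutations of $[r]$. Its square root satisfies the triangle inequality.

Let $\mathbb F$ be the complex numbers $\mathbb C$ or the quaternions $\mathbb H$, with real dimension $q=2$ or $4$ and standard units $\iota_1,\dots,\iota_q$. Put $q'=q\wedge3$. In both cases $|\zeta\zeta'|=|\zeta||\zeta'|$, and real matrices commute with scalars. Linear spans in $\mathbb F^d$ use scalars on the right, and $*$ is the conjugate transpose. Rank, Schur complements, Gram–Schmidt orthogonalization and the SVD have their usual properties over $\mathbb H$ (Zhang, 1997). For $x\in\mathbb F^d$, let $\mathrm{dir}(x)$ be a top left singular vector of the real $d\times q$ matrix of coordinates of $x$.

## 2 Estimation procedures

### 2.1 Matrix observations

For $K=2$, write $a_j=a_{j1}$ and $b_j=a_{j2}$, and collect these vectors as the columns of $A$ and $B$. Then
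$$
X_i=A\,\mathrm{diag}(w_1f_{i1},\dots,w_rf_{ir})B^\top+E_i. \tag{2}
$$
We impose two conditions, with a constant $\kappa\ge1$.

**(A)** All $r$ singular values of $A$ and of $B$ lie in $[1/\kappa,\kappa]$.

**(F)** Given the noise and all the other factors, each $f_{ij}$ has a density bounded by $\kappa$ and a fourth moment bounded by $\kappa$.

Condition (F) holds with $\kappa=3$ for i.i.d. $N(0,1)$ factors independent of the noise. By averaging and the chain rule, it implies that any $k$ factors have joint density at most $\kappa^k$, given the noise and any set of the remaining factors.

In the analysis of the estimators we condition on the noise, and $c,C$ denote positive constants depending only on $\kappa$. Given a lower bound on the weights and an upper bound on the noise, we rescale the data so that
$$
\min_jw_j\ge1,\qquad \max_i\|E_i\|_{\rm S}\le\epsilon,\qquad 0<\epsilon\le1. \tag{3}
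$$

A heuristic explains the role of $\mathbb F$. To first order, adding $P$ to $\mathrm{diag}(v_l)$ moves the $j$-th eigenvector by the squared distance $\sum_{l\ne j}|P_{lj}|^2/|v_l-v_j|^2$. For i.i.d. $v_l$, its mean is at most $\|P\|_{\rm S}^2\,\mathbb E|v_1-v_2|^{-2}$. For a bounded density, this expectation diverges polynomially on the line and logarithmically in the plane, but it is finite in dimension three or more. Our first proposition gives a rigorous bound of this kind. Define
$$
(\mu,p)=(1,2)\ \text{ if }\mathbb F=\mathbb H,\qquad \mu=\log(8r/\epsilon),\quad p=2-1/\mu\ \text{ if }\mathbb F=\mathbb C.
$$

**Proposition 1.** *Let $m\le2r$, let $P\in\mathbb F^{m\times m}$ be deterministic, and let $w_l\ge1$. Let $(v_l,h_l)\in\mathbb F\times\mathbb R$, $l\in[m]$, be random, and put $v_{-l}=(v_k)_{k\neq l}$. Suppose that for all $\zeta\in\mathbb F$ and $t>0$,*
$$
\mathbb P\{|v_l-\zeta|\le t\mid v_{-l},h_l\}\le(2\kappa t)^{q'},\qquad \mathbb E[h_l^4\mid v_{-l}]\le\kappa. \tag{4}
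$$
*If $\mu\|P\|_{\rm S}^p\le c$, then $M=\mathrm{diag}(w_lv_l)+P$ is almost surely invertible, and for every fixed $x_0\in\mathbb F^m$,*
$$
\mathbb E\|M^{-1}x_0\|_{w,h}^p\le C\mu\|x_0\|^p,\qquad\text{where }\ \|x\|_{w,h}^2=\sum_lw_l^2(1+h_l^2)|x_l|^2.
$$

We use $n=q+1+q'$ observations, which is eight for $\mathbb H$ and five for $\mathbb C$. For $s\in[q+1]$, let $i_1<\dots<i_q$ enumerate $[q+1]\setminus\{s\}$, and put
$$
Q_s=\sum_{t=1}^q\iota_tX_{i_t},\qquad Q'=\sum_{t=1}^{q'}\iota_tX_{q+1+t}^\top.
$$
Let $\gamma\le1/4$ be a sufficiently small constant, chosen in terms of $\kappa$, and let $\tau=9\epsilon/\gamma$. In the propositions and proofs, $c$ and $C$ do not depend on $\gamma$. For $z\in\mathbb F$, define the pencil
$$
L_s(z)=\begin{pmatrix}\tau I_{d_1}&Q_s-zX_s\\ Q'&\tau I_{d_2}\end{pmatrix}=L_s(0)-zD_s,\qquad D_s=\begin{pmatrix}0&X_s\\0&0\end{pmatrix}. \tag{5}
$$

Fix $s$ and drop it from the notation. For $j\le r$, let
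$$
h_j=f_{sj},\qquad g_j=\sum_{t\le q}\iota_tf_{i_tj},\qquad v_j=g_j-zh_j,\qquad v_{r+j}=\sum_{t\le q'}\iota_tf_{q+1+t,j},
$$
and set $h_{r+j}=0$, $w_{r+j}=w_j$. By (F), these variables satisfy (4) for each fixed $z$. Model (2) gives
$$
L(z)=\mathcal A\,\mathrm{diag}(w_lv_l)\,\mathcal B^\top+N(z),\qquad \mathcal A=\begin{pmatrix}A&0\\0&B\end{pmatrix},\quad \mathcal B=\begin{pmatrix}0&A\\B&0\end{pmatrix}. \tag{6}
$$
The matrix $N(z)$ does not involve the factors, and $\|N(z)-\tau I\|_{\rm S}\le9\epsilon=\gamma\tau$ for $|z|\le5$. Denote the columns of $\mathcal A$ and $\mathcal B$ by $\alpha_l$ and $\beta_l$.

The block structure gives $\mathcal A$ and $\mathcal B$ the same column space. The term $\tau I$ then makes the pure noise block of the pencil invertible, so the signal subspaces need not be estimated.

Call $j\le r$ *in range* if $|g_j|\le4|h_j|$. The next proposition shows that most such indices produce a point at which the pencil is singular, with accurate null vectors.

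**Proposition 2.** *Assume (A), (F), (3), $\tau\le\gamma$ and $\mu\tau^2\le c$. Then $L(0)$ is almost surely invertible. There are a random set $J$ of indices in range and variables $\psi_j\in[0,1]$, with $\psi_j=1$ for every $j\notin J$ in range, such that*
$$
\mathbb E\psi_j^2\le C\gamma^{-2}\mu\tau^2 .
$$
*For $j\in J$, we have $\tau\le\psi_j\le\gamma$ and $|h_j|\ge\tau$. Moreover, there are $z_j\in\mathbb F$ with $|z_j-g_j/h_j|\le1/2$ and vectors $y_j,u_j$ of norm at most $4\kappa$ such that $L(z_j)y_j=L(z_j)^*u_j=0$,*
$$
\|\mathcal B^\top y_j-e_j\|+\|Dy_j/(w_jh_j)-\alpha_j\|\le C\psi_j, \tag{7}
$$
$$
\|y-y_j(\beta_j^\top y)\|\le C\sqrt r\,\tau^{-1}\|L(z_j)y\|\quad\text{for all }y. \tag{8}
$$
*Both bounds also hold with $(y_j,L,D,\mathcal B,\alpha_j,\beta_j)$ replaced by $(u_j,L^*,D^\top,\mathcal A,\beta_j,\alpha_j)$.*

Thus $y_j$ acts as a dual basis vector. Applying the data to it isolates one loading, as in an ICO step.

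The pencil may also be singular at other points, and over $\mathbb H$ their number is not bounded by its size. We use the following result to show that their null vectors lie close to a subspace of small dimension.

**Proposition 3.** *Let $\Xi=(\xi_j)$ and $V=(y^k)$ be matrices with columns in $\mathbb F^d$. Let $z_j,z^k\in\mathbb F$ satisfy $\omega_{jk}=z_j-z^k\ne0$. For each $t>0$, the matrix with entries $\omega_{jk}^{-1}\xi_j^*\omega_{jk}y^k$ is within spectral distance $t$ of a matrix of rank at most $C\|\Xi\|_{\rm F}\|V\|_{\rm F}/t$.*

One pass of Gram–Schmidt orthogonalization therefore discards all but a few of the unwanted points.

**Algorithm 1: Hypercomplex pencil estimator.**

*Input:* $X_1,\dots,X_n$ scaled as in (3), the numbers $r,\epsilon,\kappa$, and $\mathbb F$.

1. Set $\Lambda=1\vee\max_i\|X_i\|_{\rm S}$ and $\eta=\tau^5/(r\Lambda^2)$.
2. For each $s\in[q+1]$, list points of the ball $|z|\le3$ as follows. If $\mathbb F=\mathbb C$, list the isolated roots of $\det L_s(z)$. If $\mathbb F=\mathbb H$, list the points of an $(\eta/\Lambda)$-net of the ball at which $\sigma_{\min}(L_s(z))\le\eta$.
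3. At each listed point, compute unit left and right singular vectors $u,y$ of $L_s(z)$ for its smallest singular value. Call $(s,z,u,y)$ a candidate.
4. Scan the candidates in any order. Accept one if its $y$ is at distance at least $t_0=1/(32\kappa^2)$ from the span of the previously accepted vectors $y$.
5. For each accepted candidate, put $\widehat a=\mathrm{dir}(X_sy_{(2)})$ and $\widehat b=\mathrm{dir}(X_s^\top u_{(1)})$. Here $u_{(1)}$ holds the first $d_1$ entries of $u$, and $y_{(2)}$ the last $d_2$ entries of $y$.

*Output:* the first $r$ pairs $(\widehat a,\widehat b)$, padded with arbitrary unit vectors if there are fewer.

### 2.2 General high order tensors

For $K>2$, choose a nonempty proper subset $S\subset[K]$. Let $d_S=\prod_{k\in S}d_k$, and let $A_S$ have columns $\mathrm{vec}(\otimes_{k\in S}a_{jk})$. The $d_S\times d_{S^c}$ unfoldings $\mathrm{mat}_S(\mathcal X_i)$ follow (2) with $A=A_S$ and $B=A_{S^c}$. We apply Algorithm 1 to them. As in the last step of CPCA, we then fold each output vector into a tensor and estimate $a_{jk}$ by the top left singular vector of its mode-$k$ unfolding.

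### 2.3 Algorithm complexity

We treat eigenvalue and singular value decompositions as exact operations of cubic cost. Over $\mathbb C$, Algorithm 1 solves three generalized eigenvalue problems and costs $O((d_1+d_2)^3)$ in total. Over $\mathbb H$, it computes $O((r\Lambda^3/\epsilon^5)^4)$ SVDs, so its cost is polynomial in $d_1$, $d_2$, $\Lambda$ and $1/\epsilon$. Only the complex version is intended for practical use.

## 3 Theoretical properties

### 3.1 Matrix observations

**Theorem 1.** *Consider model (2) with $n=8$ and any $r\le d_1\wedge d_2$. Assume (A) and (F). For every realization of the noise satisfying (3), Algorithm 1 with $\mathbb F=\mathbb H$ gives*
$$
\mathbb E[\mathrm{Loss}\mid E_1,\dots,E_8]\le C_\kappa\,\epsilon^2,
$$
*where $C_\kappa$ depends only on $\kappa$.*

**Theorem 2.** *Under the same conditions with $n=5$, Algorithm 1 with $\mathbb F=\mathbb C$ gives*
$$
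\mathbb E[\mathrm{Loss}\mid E_1,\dots,E_5]\le C_\kappa\,\epsilon^2\log(2r/\epsilon).
$$

**Remark 1 (Square loading matrices).** If $r=d_1=d_2$, one may use $L_s(z)=Q_s-zX_s$ and $D_s=X_s$. The proofs apply with $\mathcal A=A$, $\mathcal B=B$ and $\|N(z)\|_{\rm S}\le\tau$, since there is no pure noise block. Theorems 1 and 2 then hold with $n=5$ and $n=3$, respectively.

**Remark 2 (The role of Condition (F)).** The noise cannot be an arbitrary function of the factors. Let $A=B=I_r$ and $w_j=1$, and let the noise round each Gaussian factor to a multiple of $\epsilon$. For fixed $n$ and $\epsilon$ and large $r$, most rounded vectors are shared by many components. The loadings within each such group can be rotated without changing the data. Hence Theorem 1 cannot follow from a deterministic perturbation bound.

**Remark 3 (Average loss).** For fixed $n$ and $\epsilon$ and large $r$, some Gaussian vectors $f_j$ have norm far below $\epsilon$. The corresponding components are lost in the noise, which is why the loss averages over $j$.

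By the *Gaussian model* we mean (1) with i.i.d. $N(0,1)$ factors and independent noise with i.i.d. $N(0,\sigma^2)$ entries.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold for every estimator.*

*(i) In the Gaussian model with $K=2$, $w_j=w\ge\sigma$ and $d_1\ge2$, the supremum over $A,B$ with orthonormal columns satisfies*
$$
\sup\mathbb E\,\mathrm{Loss}\ge c_0\min\Big\{1,\frac{\sigma^2d_1}{nw^2}\Big\}.
$$

*(ii) If in addition $n\le2$, then*
$$
\sup\mathbb E\,\mathrm{Loss}\ge c_0\min\Big\{1,\frac{\sigma^2(r-1)}{w^2}\log\Big(1+\frac{w^2}{\sigma^2}\Big)\Big\}.
$$

*(iii) Let $n\le3$ and $r=d_1=d_2=2$, with i.i.d. $N(0,1)$ factors. Over loadings, weights and fixed noise satisfying (A) with $\kappa=3$ and (3),*
$$
\sup\mathbb E\,\mathrm{Loss}\ge c_0\,\epsilon^2\log(2/\epsilon).
$$

In the Gaussian model $\epsilon\asymp\sigma\sqrt{d_1\vee d_2}/w$. Part (i), applied to the larger dimension, therefore matches Theorem 1 for bounded $n$. In part (ii), take $r=d_1=d_2\to\infty$ with $\epsilon$ fixed. The risk is eventually at least $c_0$, however small $\epsilon$ is. Part (iii) shows that Theorem 1 requires at least four observations. It also matches the three-sample bound of Remark 1 when $r=2$.

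### 3.2 General high order tensors

**Corollary 1.** *In model (1) with $n=8$, assume (F), and assume (A) for $A_S$ and $A_{S^c}$. If $w_j\ge w$ and $\max_i\|\mathrm{mat}_S(\mathcal E_i)\|_{\rm S}\le\epsilon w$, the estimator of Section 2.2 with $\mathbb F=\mathbb H$ has conditional risk at most $C_\kappa K\epsilon^2$. In the Gaussian model, with $d_*=d_S+d_{S^c}$,*
$$
\mathbb E\,\mathrm{Loss}\le C_\kappa K\sigma^2d_*/w^2+8Ke^{-d_*}.
$$

Only the products $A_S$ and $A_{S^c}$ must be well conditioned, so $r$ may exceed every $d_k$. Let $\vartheta_{\max}=\max_{k,\,j\ne l}|a_{jk}^\top a_{lk}|$. For $|S|=\lfloor K/2\rfloor$, Proposition 1 of Han and Zhang (2023) shows that $(r-1)\vartheta_{\max}^{\lfloor K/2\rfloor}\le1/2$ is sufficient.

For even $K$ and equal dimensions, (A) allows ranks up to $d_1^{K/2}$. The estimator is then consistent as $d_1\to\infty$ once $w\gg\sigma d_1^{K/4}$. This is the signal level that unfolding requires for a single spike (Montanari and Richard, 2014).

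### 3.3 Comparison with existing theoretical results

Table 1 lists conditions for nontrivial estimation from matrix data. There, $\delta$ is the spectral distance from the identity of the Gram matrix of the tensors $a_j\otimes b_j$.

| Method | Sample size | Loadings and weights | Noise |
|---|---|---|---|
| Han and Zhang (2023) | $n\gtrsim r^3$ | $r\delta\lesssim1$, separated weights | i.i.d. Gaussian |
| Chang et al. (2026) | $n\to\infty$, $r$ fixed | linearly independent | serially uncorrelated |
| Bhaskara et al. (2014) | $n\ge2$ | (A) | adversarial, inverse polynomial |
| Theorem 2 | $n=5$ | (A) | any fixed noise, $\epsilon^2\log(2r/\epsilon)\le c$ |
| Theorem 1 | $n=8$ | (A) | any fixed noise, $\epsilon\le c$ |

*Table 1: Conditions for estimating the loadings. The first three results control every component, while ours control the average.*

Our bounds do not improve as $n$ grows. When each observation is dominated by noise and $n$ is large, moment methods remain the appropriate tool.

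## 4 Final remark

The number of observations needed to estimate the loadings of a CP factor model at a fixed noise level does not grow with the number of factors. The least $n$ for which the rate in Theorem 1 is attainable lies between four and eight, and we have not determined it. It also remains open whether the dimension-free rate can be reached in cubic time. We have not optimized the constants or run numerical experiments.

## 5 Analysis of the pencil: matrix perturbation bounds

### Proof of Proposition 1

**Step 1 (Decoupling).** Condition on $v_{-l}$ and write $(v,h)=(v_l,h_l)$. We claim that for every $\zeta\in\mathbb F$,
$$
\mathbb E\frac{1+|h|^p}{|v-\zeta|^p}\le C\mu\,I(\zeta),\qquad\text{where }\ I(\zeta)=\mathbb E\frac{|v|^p}{|v-\zeta|^p}. \tag{9}
$$
Integrating the tail bound in (4) gives
$$
\mathbb E\big[|v-\zeta|^{-p}\mid h\big]\le1+(2\kappa)^{q'}\frac{p}{q'-p}\le C\mu. \tag{10}
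$$
Also $|v|\ge1/(4\kappa)$ with probability at least $3/4$, so $I(\zeta)\ge c(1+|\zeta|)^{-p}$. These two facts prove (9) for $|\zeta|\le1$.

For $|\zeta|>1$, split the left side of (9) into three events.

- The event $|h|>|\zeta|$ contributes at most $C\mu|\zeta|^{p-4}\le C\mu|\zeta|^{-p}$, by (10) and the fourth moment bound.
- The event $|v|\le|\zeta|/2$ contributes at most $C|\zeta|^{-p}$.
- Outside these events, $1+|h|^p\le8|v|^p$.

Each contribution is at most $C\mu I(\zeta)$, which proves (9).

**Step 2 (Summation).** We use induction on $m$, the empty matrix being trivial. Condition (4) passes to subcollections. Hence the matrix $M^{(l)}$, obtained by deleting row and column $l$, satisfies the conclusion. Its Schur complement in $M$ has the form $w_l(v_l-\zeta_l)$, where $\zeta_l$ is a function of $v_{-l}$. This is almost surely nonzero, so $M$ is invertible.

For $x=M^{-1}x_0$, we have
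$$
w_lx_l=(v_l-\zeta_l)^{-1}\zeta_l',\qquad \zeta'_l=x_{0,l}-P_{l,-l}(M^{(l)})^{-1}x_{0,-l}.
$$
The variable $\zeta_l'$ is a function of $v_{-l}$ and has a finite $p$-th moment by induction. By (10), the sum $\Sigma=\sum_l\mathbb E[(1+|h_l|^p)|w_lx_l|^p]$ is finite. Since the modulus is multiplicative, (9) yields
$$
\Sigma\le C\mu\sum_l\mathbb E|w_lv_lx_l|^p=C\mu\,\mathbb E\sum_l|(x_0-Px)_l|^p\le C\mu\,m^{1-p/2}\,\mathbb E\|x_0-Px\|^p.
$$
Here $m^{1-p/2}\le\sqrt e$. As $p\le2$, we also have $\mathbb E\|x\|^p\le\mathbb E\|x\|_{w,h}^p\le\Sigma$. Thus $\Sigma\le C\mu(\|x_0\|^p+\|P\|_{\rm S}^p\Sigma)$. For small $c$, the last term can be moved to the left side. ∎

### Proof of Proposition 2

Throughout, $|z|\le5$. The choice of $\mu$ gives $\tau^p\le e\tau^2$.

**Step 1 (Removing the pure noise block).** Let $\Pi$ be the orthogonal projection onto the common column space of $\mathcal A$ and $\mathcal B$, and let $\Pi^\perp=I-\Pi$. By (6), $\Pi^\perp L=\Pi^\perp N$. Using also $\|\Pi y\|\le\kappa\|\mathcal B^\top y\|$, we obtain for every $y$
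$$
\|\Pi^\perp y\|\le\frac{\|\Pi^\perp Ly\|}{\tau}+\gamma\|y\|,\qquad \|y\|\le2\kappa\|\mathcal B^\top y\|+\frac{2\|\Pi^\perp Ly\|}{\tau}. \tag{11}
$$
The map $y\mapsto(\mathcal B^\top y,\Pi^\perp Ny)$ into $\mathbb F^{2r}\times\mathrm{range}(\Pi^\perp)$ is therefore injective, and hence bijective. So there is a unique $Y=Y(z)$ with $\mathcal B^\top Y=I_{2r}$ and $\Pi^\perp NY=0$. Likewise, there is a unique $U=U(z)$ with $\mathcal A^\top U=I_{2r}$ and $\Pi^\perp N^*U=0$. Both have spectral norm at most $2\kappa$. Put
$$
M=U^*LY=\mathrm{diag}(w_lv_l)+P,\qquad P=U^*NY,\qquad \|P\|_{\rm S}\le8\kappa^2\tau.
$$
The matrices $U,Y,P$ do not involve the factors, so Proposition 1 applies to $M$, to $M^*$ and to their principal submatrices. The columns of $LY$ and $L^*U$ lie in the range of $\Pi$, which gives
$$
LY=\mathcal AM,\qquad U^*L=M\mathcal B^\top. \tag{12}
$$
Since $M(0)$ is almost surely invertible, so is $L(0)$, by (11) and (12).

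**Step 2 (Trial vectors at a fixed point).** Fix $j\le r$. When $M^{(j)}(z)$ is invertible, let $x(z)$ have $j$-th entry $1$ and remaining entries $-(M^{(j)})^{-1}P_{-j,j}$. Define $\widetilde x(z)$ in the same way from $M^*$. Then $Mx=e_j\varphi$ and $\widetilde x^*M=\varphi e_j^\top$, where
$$
\varphi(z)=\widetilde x^*Mx=w_j(g_j-zh_j)+\chi(z),\qquad \chi(z)=(Px)_j.
$$
For $y(z)=Yx$ and $u(z)=U\widetilde x$, (12) gives
$$
Ly=\alpha_j\varphi,\qquad u^*L=\varphi\beta_j^\top,\qquad u^*\alpha_j=\beta_j^\top y=1. \tag{13}
$$
Define
$$
\Psi(z)^2=\tau^2+\|x-e_j\|_{w,h}^2+\|\widetilde x-e_j\|_{w,h}^2+\frac{\tau^2}{r}\|(M^{(j)})^{-1}\|_{\rm F}^2,
$$
with $\Psi=\infty$ if $M^{(j)}$ is singular. The functions $\chi$ and $\Psi$ involve neither $g_j$ nor $h_j$. Apply Proposition 1 to the two middle terms and to each column of $(M^{(j)})^{-1}$. Since $t^{p/2}$ is subadditive and $r^{1-p/2}\le\sqrt e$,
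$$
\mathbb E\,\Psi(z)^p\le C\mu\tau^2. \tag{14}
$$

Suppose $\Psi(z)\le1$. Then $\|y\|,\|u\|\le4\kappa$ and $|\chi|\le C\tau\le C\Psi$. The matrix $D$ differs from $\mathcal A\,\mathrm{diag}(w_lh_l)\mathcal B^\top$ by at most $\tau$ in spectral norm, so
$$
\|Dy-w_jh_j\alpha_j\|+\|D^\top u-w_jh_j\beta_j\|\le C\Psi(z). \tag{15}
$$

**Step 3 (A Lipschitz bound).** Let $G=\{z:|z|\le5,\ \Psi(z)\le\gamma(1\wedge|h_j|)\}$. For $z,z'\in G$, (13) gives
$$
\varphi(z)-\varphi(z')=u(z')^*\{L(z)-L(z')\}y(z)=-u(z')^*(z-z')Dy(z).
$$
Because $\alpha_j$ is real, $u(z')^*(z-z')\alpha_j=z-z'$. Therefore
$$
\chi(z)-\chi(z')=-u(z')^*(z-z')\{Dy(z)-w_jh_j\alpha_j\}.
$$
By (15), for small $\gamma$ the restriction of $\chi$ to $G$ is bounded by $|h_j|/2$ and is $(|h_j|/2)$-Lipschitz. In particular, $\varphi$ has at most one zero in $G$.

Let $J$ consist of the indices in range for which such a zero $z_j$ exists. Put $\psi_j=\Psi(z_j)/(1\wedge|h_j|)$ for $j\in J$. Put $\psi_j=1$ for the other indices in range and $\psi_j=0$ for those out of range.

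**Step 4 (Averaging over $g_j$).** Condition on all factors except the $q$ coordinates of $g_j$. This fixes $G$, $\chi$, $\Psi$ and $h_j$, and $h_j\neq0$ almost surely. By Kirszbraun's theorem, followed by projection onto a ball, $\chi|_G$ extends to a map $\bar\chi:\mathbb F\to\mathbb F$ with the same two bounds. If $G$ is empty, take $\bar\chi=0$.

The map $\Phi(z)=zh_j-\bar\chi(z)/w_j$ is $(3|h_j|/2)$-Lipschitz. It is a bijection by the contraction principle. Hence $\widehat z=\Phi^{-1}(g_j)$ has conditional density at most $\kappa^q(3|h_j|/2)^q$, and $|\widehat z-g_j/h_j|\le1/2$.

If $j$ is in range, then $|\widehat z|\le5$. If moreover $\widehat z\in G$, then $j\in J$ and $z_j=\widehat z$. Otherwise $\Psi(\widehat z)>\gamma(1\wedge|h_j|)$. In all cases,
$$
\psi_j^2\le\gamma^{-2}(1\wedge|h_j|)^{-2}\,\Psi(\widehat z)^p\,\mathbf 1\{|\widehat z|\le5\}.
$$
Since $|h|^q(1\wedge|h|)^{-2}\le1+h^4$,
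$$
\mathbb E\psi_j^2\le C\gamma^{-2}\int_{|z|\le5}\mathbb E\big[(1+h_j^4)\Psi(z)^p\big]\,dz\le C\gamma^{-2}\mu\tau^2.
$$
The last inequality uses (F), (14) and the fact that $\Psi$ does not involve $h_j$.

**Step 5 (The null vectors).** For $j\in J$, take $y_j=y(z_j)$ and $u_j=u(z_j)$. These are null vectors by (13). The bounds on $\psi_j$ and $|h_j|$ follow from $\tau\le\Psi(z_j)\le\gamma(1\wedge|h_j|)$. Inequality (7) follows from (15) and $\mathcal B^\top y_j=x(z_j)$.

For (8), let $y'=y-y_j(\beta_j^\top y)$ and $x'=\mathcal B^\top y'$. Then $x'_j=0$ and, at $z=z_j$, we have $Ly'=Ly$ and $Mx'=U^*Ly$. Since $\|(M^{(j)})^{-1}\|_{\rm S}\le\sqrt r/\tau$, it follows that $\|x'\|\le2\kappa\sqrt r\,\|Ly\|/\tau$. Now apply (11) to $y'$. The statements for $u_j$ follow by the same argument applied to $L^*$. ∎

### Proof of Proposition 3

We use the following case of Theorem 1.2 of Caspers et al. (2018). Let $\lambda^1,\dots,\lambda^m\in\mathbb R^q$ and $a,b\in[q]$. Put $\phi_{ab}(\omega)=\omega_a\omega_b/|\omega|^2$, with $\phi_{ab}(0)=0$. Then for every $m\times m$ matrix $Z$ and every $t>0$,
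$$
\big(\phi_{ab}(\lambda^j-\lambda^k)Z_{jk}\big)_{j,k}\ \text{ has at most }C_q\|Z\|_{\rm N}/t\text{ singular values exceeding }t. \tag{16}
$$
This is their theorem for diagonal operators and the Lipschitz function $\lambda\mapsto\lambda_a$. Placing $Z$ in an off-diagonal block gives the same statement for rectangular matrices whose rows and columns carry different points.

Identify $\mathbb F$ with $\mathbb R^q$. As $\omega^{-1}=\bar\omega/|\omega|^2$,
$$
\omega_{jk}^{-1}\xi_j^*\omega_{jk}y^k=\sum_{a,b=1}^q\phi_{ab}(z_j-z^k)\,(\bar\iota_a\Xi^*\iota_bV)_{jk}.
$$
Each of the $q$ real coordinate matrices of $\bar\iota_a\Xi^*\iota_bV$ is a signed sum of $q$ products of real coordinate matrices of $\Xi^*$ and $V$. Its nuclear norm is thus at most $q\|\Xi\|_{\rm F}\|V\|_{\rm F}$. Apply (16) at level $t/q^3$ to each of these $q^3$ real matrices, truncate the SVDs of the results, and sum. ∎

## 6 Analysis of the estimators: proofs of the main theorems

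### Proof of Theorems 1 and 2

The constant $\gamma$ will depend only on $\kappa$, and the loss is at most $2$. We may therefore assume $\tau\le\gamma$ and $\mu\tau^2\le c$, since otherwise the bounds hold for large $C_\kappa$. Apply Proposition 2 for each $s$, and write $J_s$, $z_{sj}$ and $\psi_{sj}$ for the resulting objects.

For a given $s$, call an index $l\le r$ *small* if $|g_l|\le4\tau/\gamma$, and an index $l>r$ *small* if $|v_l|\le\tau/\gamma$. By (F), each index is small with probability at most $C\tau^2/\gamma^2$. Hence
$$
\Delta=\sum_s\Big(\sum_j\psi_{sj}^2+\#\{\text{small indices for }s\}\Big)\quad\text{satisfies}\quad\mathbb E\Delta\le C\gamma^{-2}r\mu\tau^2. \tag{17}
$$
It suffices to prove the deterministic inequality $\mathrm{Loss}\le C\Delta/(\gamma^2r)$.

Let $\rho=\tau^3/(\Lambda^2\sqrt r)$, so that $\eta=\rho\tau^2/\sqrt r$. Call a candidate $(s,z,u,y)$ *genuine for $j$* if $j\in J_s$ and $|z-z_{sj}|\le\rho$. Call it *spurious* if it is genuine for no $j$. Every candidate satisfies $\|L_s(z)y\|\vee\|L_s(z)^*u\|\le\eta$, so (11) gives
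$$
\|\Pi^\perp y\|\le2\gamma. \tag{18}
$$

**Step 1 (Genuine candidates).** Given $j$, choose $s\in[q+1]$ to maximize $|f_{sj}|$. Then $|g_j|\le2|h_j|$, so $j$ is in range. If $j\in J_s$, then $|z_{sj}|\le5/2$. Over $\mathbb C$ this root is listed. Over $\mathbb H$ the nearest net point is listed, because $L_s$ is $\Lambda$-Lipschitz. Thus all but at most $\Delta$ indices have a genuine candidate.

A candidate genuine for $j$ satisfies $\|L_s(z_{sj})y\|\le2\rho\Lambda$. By (8), $\|y-y_j\zeta\|\le C\tau^2/\Lambda$, where $\zeta=\beta_j^\top y$. For small $\gamma$ this forces $1/(8\kappa)\le|\zeta|\le1$. Using (7), $|h_j|\ge\tau$ and $\psi_{sj}\ge\tau$, we obtain
$$
\|\mathcal B^\top y-e_j\zeta\|+\|D_sy/(w_jh_j)-\alpha_j\zeta\|\le C\psi_{sj}\le C\gamma. \tag{19}
$$
The real coordinate matrix of $a_j\zeta$ has rank one and norm $|\zeta|$. Wedin's theorem therefore gives $|\sin\theta(\widehat a,a_j)|\le C\psi_{sj}$. The same argument for $u$ gives $|\sin\theta(\widehat b,b_j)|\le C\psi_{sj}$.

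By (19), no candidate is genuine for two indices. Now let $y,y'$ belong to candidates genuine for the same $j$, possibly with different $s$. As $\mathcal B$ and $\Pi$ do not depend on $s$, (18) and (19) give $\|y-y'\zeta'^{-1}\zeta\|\le C\gamma<t_0$. Hence at most one genuine candidate is accepted for each $j$.

**Step 2 (Spurious candidates).** Fix $s$. Let $V=(y^1,\dots,y^m)$ collect the vectors of its accepted spurious candidates, found at the points $z^1,\dots,z^m$, and assume $m\ge1$. We divide the rows of $\mathcal B^\top V$ into three groups.

*Rows $j\in J_s$.* By Proposition 2, $D^\top u_j=w_jh_j(\beta_j+\xi_j)$ with $\|\xi_j\|\le C\psi_{sj}$. Put $\omega=z_{sj}-z^k$, so that $|\omega|>\rho$. Since $u_j^*L(z_{sj})=0$ and $D$ is real,
$$
u_j^*L(z^k)y^k=(D^\top u_j)^*\omega y^k=w_jh_j\big(\omega\,\beta_j^\top y^k+\xi_j^*\omega y^k\big).
$$
It follows that
$$
\big|\beta_j^\top y^k+\omega^{-1}\xi_j^*\omega y^k\big|\le\frac{4\kappa\eta}{\rho\tau}=\frac{4\kappa\tau}{\sqrt r}.
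$$
Apply Proposition 3 with $t=\gamma$, $\|\Xi\|_{\rm F}\le C\sqrt\Delta$ and $\|V\|_{\rm F}=\sqrt m$. These rows are then within Frobenius distance $C\gamma\sqrt m$ of a matrix of rank at most $C\sqrt{\Delta m}/\gamma$.

*Rows outside $J_s$ that are small or in range.* There are at most $\Delta$ of them.

*The remaining rows.* These satisfy $|v_l|\ge\tau/\gamma$ at every $z^k$. For $l\le r$, this is because $|g_l-z^kh_l|\ge|g_l|-3|h_l|\ge|g_l|/4$. By (12),
$$
\|\mathrm{diag}(w_lv_l)\mathcal B^\top y^k\|=\|U^*Ly^k-P\mathcal B^\top y^k\|\le C\tau.
$$
Hence each column has norm at most $C\gamma$ on these rows.

Now write $V=\mathcal B(\mathcal B^\top\mathcal B)^{-1}\mathcal B^\top V+\Pi^\perp V$ and use (18). We find that $V$ is within Frobenius distance $C\gamma\sqrt m$ of a matrix of rank
$$
k_0\le\Delta+C\sqrt{\Delta m}/\gamma.
$$

Suppose $k_0\le m/2$, and let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $V$. Then $\sum_{i>m/2}\sigma_i^2\le C\gamma^2m$. For small $\gamma$, the arithmetic–geometric mean inequality gives $\prod_{i>m/2}\sigma_i^2\le(C\gamma)^m$. Also $\prod_{i\le m/2}\sigma_i^2\le\exp(\sum_i\sigma_i^2)=e^m$.

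On the other hand, $\prod_i\sigma_i$ equals the product of the Gram–Schmidt distances of the columns of $V$. Each distance is at least $t_0$ by the acceptance rule. Thus $t_0^2\le C\gamma$, which is false for small $\gamma$. We conclude that $m<2k_0$, and hence $m\le C\Delta/\gamma^2$. Summing over $s$, the total number $m_*$ of accepted spurious candidates is at most $C\Delta/\gamma^2$.

**Step 3 (Few components are missed).** Let $I_1$ be the set of indices with an accepted genuine candidate. Let $I_0$ be the set of indices that have genuine candidates, none of which is accepted. Let $\mathcal V$ be the span of $\mathcal B^\top y$ over all accepted candidates, so that $\dim\mathcal V\le|I_1|+m_*$.

By (19), $\sum_{j\in I_1}\mathrm{dist}^2(e_j,\mathcal V)\le C\Delta$. For $j\in I_0$, the rejection rule and (19) give
$$
\mathrm{dist}(e_j,\mathcal V)\le8\kappa(\kappa t_0+C\gamma)\le1/2.
$$
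The squared lengths of the projections of the $e_j$ onto $\mathcal V$ sum to at most $\dim\mathcal V$. Therefore
$$
|I_1|-C\Delta+\tfrac34|I_0|\le|I_1|+m_*.
$$
Together with Step 1, this gives $r-|I_1|\le\Delta+|I_0|\le C\Delta/\gamma^2$.

Keeping only the first $r$ accepted candidates removes at most $m_*$ genuine ones. Match each remaining genuine candidate to its index, and complete the permutation arbitrarily. Step 1 then gives $r\,\mathrm{Loss}\le C\Delta/\gamma^2$. By (17), $\mathbb E\,\mathrm{Loss}\le C\gamma^{-6}\mu\epsilon^2$, which proves both theorems. ∎

### Proof of Corollary 1

By Proposition 3 of Han and Zhang (2023), folding and taking the top singular vector at most doubles the squared sine error. The first claim thus follows from Theorem 1.

In the Gaussian model, each unfolded noise matrix has spectral norm at most $3\sigma\sqrt{d_*}$, except with probability $e^{-d_*}$ (Davidson and Szarek, 2001, Theorem II.13). Take $\epsilon=3\sigma\sqrt{d_*}/w$ and use $\mathrm{Loss}\le K$ on the exceptional event. The bound is trivial if $\epsilon>1$. ∎

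### Proof of Theorem 3

We bound only the part $\mathcal L$ of the loss that comes from the first mode.

**Parts (i) and (ii).** Draw independent Haar orthonormal bases $(a_l)_{l\le d_1}$ and $(b_l)_{l\le d_2}$, and use the first $r$ vectors of each as loadings. Replacing the estimates by the orthonormal system nearest to them in $\mathcal L$ multiplies $\mathcal L$ by at most $4$. We may therefore assume that $\widehat a_1,\dots,\widehat a_r$ are orthonormal. Condition on the factors and put $x_{kl}=\widehat a_k^\top a_l$.

For $j\le r$ and $l\ne j$, rotate the pair $(a_j,a_l)$ by an angle $t$. If $l\le r$, rotate $(b_j,b_l)$ by the same angle. This preserves the prior. The score $\xi_{jl}$ for $t$ at zero is centered Gaussian with variance
$$
I_{jl}=2w^2\|f_j-f_l\|^2/\sigma^2\quad(l\le r),\qquad I_{jl}=w^2\|f_j\|^2/\sigma^2\quad(l>r).
$$
The Bayes expectation of $x_{kj}^3x_{kl}$ does not depend on $t$. Differentiating it at $t=0$ gives
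$$
\mathbb Ex_{kj}^4=3\,\mathbb Ex_{kj}^2x_{kl}^2+\mathbb Ex_{kj}^3x_{kl}\xi_{jl}. \tag{20}
$$
Define
$$
S_j=\sum_{l\ne j}\frac1{1+I_{jl}},\qquad N_j=\sum_kx_{kj}^4\le1,\qquad R_j=\sum_kx_{kj}^2(1-x_{kj}^2).
$$
Divide (20) by $1+I_{jl}$ and sum over $k$ and $l\ne j$. Since $\sum_{l\ne j}x_{kl}^2=1-x_{kj}^2$ and $\mathbb E\sum_{l\ne j}\xi_{jl}^2/(1+I_{jl})^2\le S_j$, the Cauchy–Schwarz inequality yields
$$
S_j\,\mathbb EN_j\le3\,\mathbb ER_j+(S_j\,\mathbb ER_j)^{1/2}.
$$
If $\mathbb EN_j\ge1/2$, this forces $\mathbb ER_j\ge S_j/16$. In every case, $\mathbb E(R_j+1-N_j)\ge(1\wedge S_j)/16$. Using the optimal permutation, both $\sum_{j\le r}R_j$ and $\sum_{j\le r}(1-N_j)$ are at most $2r\mathcal L$. Averaging over the factors, we get $\mathbb E\mathcal L\ge\mathbb E(1\wedge S_1)/64$.

Given $f_1$, the terms of $S_1$ are independent and lie in $[0,1]$. Hence
$$
\mathbb E[1\wedge S_1\mid f_1]\ge1-\exp(-\mathbb E[S_1\mid f_1]).
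$$
The event $\|f_1\|^2\le2n$ has probability at least $1/2$. On this event, each of the $d_1-1$ terms has conditional mean at least $\sigma^2/(7nw^2)$ by Jensen's inequality. This proves (i).

For $n=2$, on the same event, each of the $r-1$ terms with $l\le r$ has conditional mean at least an absolute constant times
$$
\int_0^1\frac{t\,dt}{1+2w^2t^2/\sigma^2}=\frac{\sigma^2}{4w^2}\log\Big(1+\frac{2w^2}{\sigma^2}\Big).
$$
This proves (ii) for $n=2$, and hence for $n=1$.

**Part (iii).** It suffices to take $n=3$. Let $t,t',\xi_1,\xi_2,\xi_3$ be independent of each other and of the factors, with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Consider
$$
X_i=f_{i1}(e_1+te_2)e_1^\top+f_{i2}\,e_2(t'e_1+e_2)^\top+\epsilon\xi_i\,e_2e_1^\top.
$$
After the loadings are normalized, (A) holds with $\kappa=3$, and so does (3). Projecting an estimator onto this family gives $\widehat t$ with $(\widehat t-t)^2\le C\mathcal L$.

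Given the factors, the data reduce to $tf_{i1}+t'f_{i2}+\epsilon\xi_i$, $i\le3$. Let $\beta=f_1^\top f_2/\|f_2\|^2$. The van Trees inequality (Gill and Levit, 1995) in the direction $(1,-\beta)$ gives
$$
\mathbb E[(\widehat t-t)^2\mid f_1,f_2]\ge\frac{\pi^{-2}}{1+\beta^2+\|f_1-\beta f_2\|^2/\epsilon^2}.
$$
The variable $\|f_1-\beta f_2\|^2$ has the $\chi_2^2$ distribution and is independent of $\beta$. Also $\mathbb P\{|\beta|\le1\}\ge1/2$. The Bayes risk is therefore at least an absolute constant times
$$
\int_0^1\frac{dx}{2+x/\epsilon^2}\asymp\epsilon^2\log(2/\epsilon).\qquad∎
$$
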